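# MAXIMUM ENTROPY DISTRIBUTIONS OF SEVERAL ASSETS INFERRED FROM OPTION PRICES: THE SIZE OF THE CONSTRAINT QUALIFICATION AND A SHARP THRESHOLD FOR DUALITY GAPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the Boltzmann–Shannon entropy and $m$ calls on one asset, Borwein, Choksi, and Maréchal showed that the constraint qualification consists of $m+1$ linear inequalities and that no feasible data produce a duality gap. We determine how far these two results extend to $n$ assets with prices in $[0,\infty)^n$, given their forwards and finitely many calls on single assets or on baskets with nonnegative weights. For fixed $n\ge2$ and $m\to\infty$, the largest number of inequalities required by a market with $m$ prices is $m^{((n-1)/2+o(1))m}$. For $n=2$ this order is reached by calls on two stocks and their sum. There is no duality gap when at most two basket calls are quoted, whatever the numbers of assets and of single-asset calls. With three basket calls, an explicit two-asset market has arbitrarily large gaps at feasible boundary data.

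**Key words.** basket options, maximum entropy, duality gap, constraint qualification, upper bound theorem

**AMS subject classifications.** 90C25, 49N15, 52B05, 91G20

**1. Introduction.** Buchen and Kelly [7] proposed selecting, among the risk-neutral densities that match a list of call prices, the one of greatest entropy. Borwein, Choksi, and Maréchal [5] gave a rigorous treatment of this problem on the half line, with three main conclusions. Under a constraint qualification (CQ), the problem reduces to a finite-dimensional dual. The CQ is a short explicit list of inequalities. Finally, the value function is lower semicontinuous on its domain, so the dual has the correct value even at feasible data that violate the CQ. This article asks how much of that theory survives for several assets. The first conclusion carries over by known methods, and we find the limits of the other two.

**The basket-maximum entropy problem.** Let $I=[0,\infty)^n$. A *market* is a list of payoffs
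$$c_j(x)=(\langle w_j,x\rangle-k_j)^+,\qquad w_j\in\mathbb R^n_+\setminus\{0\},\quad j=1,\dots,m.$$
The first $n$ are the forwards $c_i(x)=x_i$. For $j>n$ we require that $k_j>0$ and that the hyperplanes $\langle w_j,x\rangle=k_j$ be distinct. A payoff is a *basket call* if $w_j$ has at least two nonzero entries. Put $c_0=1$ and $\mathbf c=(c_0,\dots,c_m)$. Given undiscounted prices $\mathbf d=(1,d_1,\dots,d_m)$, consider
$$(\mathcal P)\qquad \text{minimize }\ \mathcal I_h(p):=\int_I h(p)\,dx\quad\text{s.t.}\quad p\ge0,\quad \mathbb Ap:=\int_I\mathbf c\,p\,dx=\mathbf d,$$
where $h(t)=t\log t-t$. The optimal value is $\mathcal V(\mathbf d)$, and a minimizer is called the maximum entropy solution (MES). A *portfolio* is a function $\varphi_\lambda=\langle\lambda,\mathbf c\rangle$. The dual value is
$$\mathcal W(\mathbf d):=\sup_{\lambda\in\mathbb R^{m+1}}\Big\{\langle\lambda,\mathbf d\rangle-\int_Ie^{\varphi_\lambda}\,dx\Big\}\le\mathcal V(\mathbf d).$$

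**Results.** We prove the following.

- For fixed $n\ge2$, the number of linear inequalities needed to state the CQ is $m^{((n-1)/2+o(1))m}$ for the worst choice of weights and strikes (Theorem 1). For $n=2$, calls on $x_1$, $x_2$, and $x_1+x_2$ already reach this order (Theorem 2).
- If the market has at most two basket calls, then $\mathcal V=\mathcal W$ at all feasible data (Theorem 3).
- Two cannot be replaced by three (Theorem 4).

The example behind the last statement is small. Take two stocks $x,y$, a parameter $0<\tau<1/6$, and the following call prices, in which strike $0$ denotes the forward.

| strike | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $x$ | $\frac43+\tau$ | $\frac23+\tau$ | $\frac13+\tau$ | | | |
| $y$ | $\frac{19}6$ | $\frac73$ | $\frac53$ | | $\frac23$ | $\frac13$ |
| $x+y$ | | | | $\frac32+\tau$ | $\frac56+\tau$ | $\frac12+\tau$ |

TABLE 1. *The data $\mathbf d(\tau)$.*

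These data have a unique MES. Suppose, however, that one fits them within a tolerance and lets the tolerance tend to zero. The fitted densities then converge to a different density, which underprices the first stock by $\tau$. As $\tau\uparrow1/6$, the $L^1$ distance between the two densities tends to its largest possible value, and the duality gap tends to infinity.

**Earlier work.** The one-asset problem was developed further by Neri and Schneider [15], and Davis and Hobson [11] gave explicit consistency conditions for one asset and several maturities. For general moment functions, the closest work is that of Csiszár and Matúš [9]. They treat boundary data by passing to a face of the moment cone, and their theory allows for duality gaps. Section 3 adapts this idea, the theory of regular exponential families [2], and the use of a singular part to account for a missing moment [6]. We claim no novelty for the methods of that section. What is new in section 5 is the exact number of basket calls at which a gap becomes possible.

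For several assets, Bertsimas and Popescu [4] proved NP-hardness of static price bounds when $n$ is part of the input. Relaxations and algorithms appear in [10], [16]. For two assets, Hobson, Laurence, and Wang [13] found optimal subreplicating portfolios involving many strikes, and Piterbarg [18] characterized consistent spread option prices through Farkas's lemma. To our knowledge, the growth of the number of irredundant conditions for fixed $n\ge2$ had not been determined.

**2. Preliminaries.** We follow [19] for convex analysis. Call $p\ge0$ *admissible* if $p$, $|x|_1p$, and $h(p)$ are integrable. Since $h(p)\ge-|x|_1p-e^{-|x|_1}$, finite first moments imply that the negative part of $h(p)$ is integrable. Hence only admissible $p$ matter in $(\mathcal P)$, and $\mathcal V>-\infty$. Let
$$\mathcal A:=\{\mathbb Ap\mid p\text{ admissible}\}.$$
The data $\mathbf d$ are *feasible* if $\mathbf d\in\mathcal A$, and they satisfy the CQ if $\mathbf d\in\operatorname{ri}\mathcal A$. The functions $c_j$ are linearly independent, because their kinks lie on distinct hyperplanes.

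These hyperplanes cut $(0,\infty)^n$ into finitely many open convex *cells*, on each of which $\mathbf c$ is affine. Replacing $p$ on each cell by its mass and barycenter shows that $\mathbb Ap$ is a nonnegative combination of vectors $\mathbf c(x)$ with $x$ in a cell. Conversely, each such vector comes from the uniform density on a small ball. Thus $\mathcal A$ is the convex cone generated by these vectors, and it has nonempty interior.

Define
$$\mathbf b_i:=(0,w_{1i},\dots,w_{mi}),\qquad Bt:=\sum_{i=1}^nt_i\mathbf b_i,\qquad\mathcal G:=\mathcal A+B\mathbb R^n_+.$$
The function $\mathbf c(x)-Bx$ is bounded on $I$. Adding $t_i\mathbf b_i$ to a price vector has the effect of a bubble of size $t_i$ in asset $i$ (cf. [8]).

Call a cell *$i$-unbounded* if every $c_j$ with $w_{ji}>0$ is positive on it. Such a cell is stable under adding $se_i$ for $s\ge0$, and on it $\mathbf c(x+se_i)=\mathbf c(x)+s\mathbf b_i$. On every other cell, $x_i$ is bounded. Therefore, for a union $Z$ of cells,
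$$(1)\qquad\int_Ze^{\varphi_\lambda}dx<\infty\iff\langle\lambda,\mathbf b_i\rangle<0\ \text{ whenever $Z$ contains an $i$-unbounded cell.}$$

Let $\mathcal C$ be $\mathcal A$ or $\mathcal G$. A *face* of $\mathcal C$ is a convex subcone $F\ni0$ such that $u,v\in\mathcal C$ and $u+v\in F$ imply $u,v\in F$. Each point of $\mathcal C$ lies in the relative interior of exactly one face [19, Theorem 18.2]. The definition gives
$$(2)\qquad F=\mathcal C\cap\operatorname{span}F.$$
If $\mathbf c(x)\in F$ at one point of a cell, then this holds on the whole cell, since the cell is open and $\mathbf c$ is affine on it. Let $Z(F)$ be the union of these cells. The face $F$ is generated by $\mathbf c(Z(F))$ and, when $\mathcal C=\mathcal G$, by those $\mathbf b_i$ that lie in $F$. Moreover, for admissible $p$ and $t\ge0$ (with $t=0$ if $\mathcal C=\mathcal A$),
$$(3)\qquad\mathbb Ap+Bt\in F\ \Longrightarrow\ p=0\text{ a.e. off }Z(F),\ \text{ and }\ \mathbf b_i\in F\text{ whenever }t_i>0.$$

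For probability densities, let $\mathrm{KL}(p|q)=\int p\log(p/q)$. We use the standard facts that $\mathrm{KL}(\cdot|q)$ has weakly compact level sets in $L^1$ and that $\mathrm{KL}(p|q)\ge\frac12\|p-q\|_1^2$. If $q=e^{\varphi_\lambda}\chi_Z$ is a probability density and $p$ is an admissible probability density vanishing off $Z$, then
$$(4)\qquad\mathcal I_h(p)=\mathrm{KL}(p|q)+\langle\lambda,\mathbb Ap\rangle-1.$$

**3. Duality results.** Data vectors always have $d_0=1$.

LEMMA 1. *Let $Z$ be a union of cells, and let $\mathbf d$ lie in the relative interior of the convex cone generated by $\mathbf c(Z)$. Then, for some $\lambda$, the function $q=e^{\varphi_\lambda}\chi_Z$ is admissible and $\mathbb Aq=\mathbf d$.*

*Proof.* The function $D(\lambda)=\langle\lambda,\mathbf d\rangle-\int_Ze^{\varphi_\lambda}$ is proper, concave, and upper semicontinuous. It depends only on the projection of $\lambda$ onto $\operatorname{span}\mathbf c(Z)$. Let $\mu\ne0$ belong to this span.

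If $\varphi_\mu$ is positive somewhere on $Z$, the integral in $D(\lambda+s\mu)$ grows at least exponentially in $s$. Otherwise $\varphi_\mu$ is nonpositive and not identically zero on $Z$, so $\langle\mu,\mathbf d\rangle<0$. In both cases $D(\lambda+s\mu)\to-\infty$ as $s\to\infty$. Having no direction of recession in the span, $D$ attains its maximum [19, Theorem 27.2].

By (1), $D$ is finite near a maximizer. Differentiating under the integral gives $\mathbb Aq=\mathbf d$, and then $h(q)=q(\varphi_\lambda-1)$ is integrable. $\square$

PROPOSITION 1. *Every feasible $\mathbf d$ has a unique MES $p_{\mathbf d}$. Under the CQ, $p_{\mathbf d}=e^{\varphi_\lambda}$ for some $\lambda$, and $\mathcal V(\mathbf d)=\mathcal W(\mathbf d)$.*

*Proof.* Let $F$ be the face of $\mathcal A$ with $\mathbf d\in\operatorname{ri}F$, and apply Lemma 1 to $Z(F)$. By (3) and (4), every admissible $p$ with $\mathbb Ap=\mathbf d$ satisfies $\mathcal I_h(p)-\mathcal I_h(q)=\mathrm{KL}(p|q)$. Under the CQ, $Z(F)$ contains every cell, and $\mathcal I_h(q)=\langle\lambda,\mathbf d\rangle-1\le\mathcal W(\mathbf d)$. $\square$

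Next we identify what the dual computes when the CQ fails.

PROPOSITION 2. *For feasible $\mathbf d$,*
$$(5)\qquad\mathcal W(\mathbf d)=(\operatorname{cl}\mathcal V)(\mathbf d)=\min\{\mathcal I_h(p)\mid p\text{ admissible},\ t\ge0,\ \mathbb Ap+Bt=\mathbf d\},$$
*where $\operatorname{cl}\mathcal V$ is the lower semicontinuous hull of $\mathcal V$. The minimizing density $\bar p_{\mathbf d}$ is unique. If admissible probability densities $p_k$ satisfy $\mathbb Ap_k\to\mathbf d$ and $\mathcal I_h(p_k)\to\mathcal W(\mathbf d)$, then $p_k\to\bar p_{\mathbf d}$ in $L^1$.*

*Proof.* For arbitrary data, let $\mathcal U(\mathbf d)$ be the infimum on the right of (5). Set $\mathcal U=\mathcal V=+\infty$ off $\{d_0=1\}$. Both functions are proper and convex.

Suppose that $p_k$ are admissible probability densities, $t_k\ge0$, $\mathbb Ap_k+Bt_k\to\mathbf d$, and $\mathcal I_h(p_k)\to\ell<\infty$. The forward prices bound both $t_k$ and $a_k:=\int xp_k$, so along a subsequence $t_k\to t'$ and $a_k\to a$. For $q_\varepsilon=\varepsilon^ne^{-\varepsilon|x|_1}$ we have
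$$\mathrm{KL}(p_k|q_\varepsilon)=\mathcal I_h(p_k)+1-n\log\varepsilon+\varepsilon|a_k|_1.$$
Hence a further subsequence converges weakly to a probability density $p$, with $\int xp\le a$ and $\mathcal I_h(p)\le\ell+\varepsilon|a|_1$ for every $\varepsilon>0$. Since $\mathbf c(x)-Bx$ is bounded,
$$\mathbb Ap+B\Big(t'+a-\int xp\Big)=\mathbf d.$$
Thus $\mathcal U$ is lower semicontinuous, and its infimum is attained when finite.

Jensen's inequality, together with the normalized restrictions of $e^{\varphi_\lambda}$ to large cubes, gives $\mathcal V^*(\lambda)=1+\log\int_Ie^{\varphi_\lambda}$. By (1), this is infinite unless every $\langle\lambda,\mathbf b_i\rangle$ is negative. It follows that $\mathcal U^*=\mathcal V^*$, and so $\mathcal U=\mathcal V^{**}=\operatorname{cl}\mathcal V$. Maximizing over $\lambda_0$ in the definition of $\mathcal W$ gives $\mathcal W(\mathbf d)=\mathcal V^{**}(\mathbf d)$.

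Uniqueness follows from strict convexity. For the last assertion, put $r_k=(p_k+\bar p_{\mathbf d})/2$. Then
$$\mathrm{KL}(p_k|r_k)+\mathrm{KL}(\bar p_{\mathbf d}|r_k)=\mathcal I_h(p_k)+\mathcal I_h(\bar p_{\mathbf d})-2\mathcal I_h(r_k).$$
Lower semicontinuity of $\mathcal U$ gives $\liminf\mathcal I_h(r_k)\ge\mathcal W(\mathbf d)$, so the left side tends to zero. $\square$

Two natural approximation schemes therefore converge to $\bar p_{\mathbf d}$. One is to minimize $\mathcal I_h$, to within $\varepsilon$, over probability densities with $|\mathbb Ap-\mathbf d|_\infty\le\varepsilon$, and to let $\varepsilon\downarrow0$. The other is to follow the MES along any segment from data satisfying the CQ to $\mathbf d$. Along such a segment $\mathcal V$ tends to $(\operatorname{cl}\mathcal V)(\mathbf d)$ [19, Theorem 7.5].

**4. The CQ.** The cone $\operatorname{cl}\mathcal A$ is generated by $\mathbf b_1,\dots,\mathbf b_n$ and the vectors $\mathbf c(v)$, where $v$ runs over the vertices of the cells. It is polyhedral, pointed, and full-dimensional. The least number of linear inequalities describing its interior is its number of facets. This equals the number of extreme rays of the dual cone, which is the cone of portfolios that are nonnegative on $I$.

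Let $N_n(m)$ be the largest such number over markets with $n$ assets and at most $m$ payoffs. Proposition 2 of [5] gives $N_1(m)=m+1$. In this section, implied constants depend only on $n$.

THEOREM 1. *For fixed $n\ge2$, as $m\to\infty$,*
$$\frac{n-1}2\,m\log m-O(m\log\log m)\le\log N_n(m)\le\frac{n-1}2\,m\log m+O(m).$$

The lower bound imitates a product of polygons, a standard source of polytopes with many vertices [1]. A small fraction of the options builds a parabola at $m^{n-o(1)}$ points, and the others choose about $m/2$ tangents to it independently. The difficulty is that a portfolio built in this way need not be extreme, so we must force its extreme components to retain the parabola. We do this through the zero set, as in the study of extreme cut-generating functions (see, e.g., [3]). The differencing used below is classical for ridge functions [17].

Fix an integer $K\ge3$. Let $\omega=(1,K,\dots,K^{n-1})$ and $Q=\{0,\dots,K-1\}^n$. The map $z\mapsto\langle\omega,z\rangle$ is a bijection from $Q$ onto $\{0,\dots,K^n-1\}$. With $\gamma_{ij}=\omega_i\omega_j$ and $\gamma_i=\omega_i^2-\sum_{j\ne i}\gamma_{ij}$, we have
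$$(6)\qquad\sum_i\gamma_ix_i^2+\sum_{i<j}\gamma_{ij}(x_i+x_j)^2=\langle\omega,x\rangle^2.$$
We consider functions of the form
$$(7)\qquad\psi(x)=\sum_if_i(x_i)+\sum_{i<j}f_{ij}(x_i+x_j)+g(\langle\omega,x\rangle).$$
Write $f_{ji}=f_{ij}$ and $\Delta_ag(t)=g(t+a)-g(t)$, and set $\kappa=-\frac12\Delta_1^2g(0)$.

LEMMA 2. *There is a set $E\subset\mathbb R^n$ of $O(K)$ points with the following property. If a function of the form (7) vanishes on $E$, then*
$$\psi(z)-g(\langle\omega,z\rangle)-\kappa\langle\omega,z\rangle^2$$
*agrees on $Q$ with an affine function of $z$.*

*Proof.* Given $i<j$ and real $a,b,t,t'$, choose $x$ with $x_i+x_j=t$ and $\langle\omega,x\rangle=t'$. Vanishing of $\psi$ at the four points $x+\{0,ae_i\}+\{0,be_j\}$ implies
$$(8)\qquad\Delta_a\Delta_bf_{ij}(t)=-\Delta_{a\omega_i}\Delta_{b\omega_j}g(t').$$
Use (8) twice with the same left side. For any prescribed $a,b,t'$, eight points then force
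$$(9)\qquad\Delta_a\Delta_bg(t')=\Delta_a\Delta_bg(0)=:\Gamma(a,b).$$

First put into $E$ the points that force (9) for all $a,b\in\{\omega_1,\dots,\omega_n\}$ and $t'\in\{0,a,\dots,(K-1)a\}$. Summing over $t'$ gives $\Gamma(Ka,b)=K\Gamma(a,b)$. Since $\Gamma$ is symmetric, $\Gamma(\omega_i,\omega_j)=-2\kappa\omega_i\omega_j$ for all $i,j$.

Next add the points that force (8) for all $i<j$, with $a=b=1$, $t'=0$, and $t=0,\dots,2K$. For these $t$ we obtain $\Delta_1^2f_{ij}(t)=2\kappa\gamma_{ij}$.

Finally, add the points $te_i$ for $t=0,\dots,K+1$ and all $i$. For integers $0\le t<K$, second differences along the axis give
$$\Delta_1^2f_i(t)=-\sum_{j\ne i}\Delta_1^2f_{ij}(t)-\Delta_{\omega_i}^2g(t\omega_i)=2\kappa\gamma_i.$$
Thus $f_i(t)-\kappa\gamma_it^2$ and $f_{ij}(t)-\kappa\gamma_{ij}t^2$ are affine on the integers arising from $Q$. Now apply (6). $\square$

We use two ways of building continuous piecewise linear functions.

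*Wells.* For a function $f$ on a finite set $T\subset\mathbb R$, its *well extension* of slope $\Lambda$ is $t\mapsto\min_{s\in T}\{f(s)+\Lambda|t-s|\}$. We always take $\Lambda$ large enough that this agrees with $f$ on $T$. It has fewer than $2|T|$ knots, and at each point outside $T$ it tends to $+\infty$ with $\Lambda$.

*Blocks.* Split a finite subset of $\mathbb R$ into $r$ blocks of consecutive points, and prescribe an affine function on the convex hull of each block. Interpolate linearly between blocks and extend by constants. The knots lie among the at most $2r$ block endpoints, whichever affine functions are chosen.

*Proof of Theorem 1.* Each vertex of a cell is the intersection of $n$ of the $m$ hyperplanes $\langle w_j,x\rangle=k_j$. For large $m$, the cone $\operatorname{cl}\mathcal A$ is therefore a cone over a polytope of dimension at most $m$ with at most $\binom mn+n\le m^n$ vertices. By the upper bound theorem [14], a $k$-polytope with $v$ vertices has at most $2\binom v{\lfloor k/2\rfloor}$ facets. Hence $N_n(m)\le2m^{n\lfloor m/2\rfloor}/\lfloor m/2\rfloor!$, which gives the upper bound. The lower bound takes three steps.

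*Step 1: Nonnegative portfolios.* Let $T_i$ and $T_{ij}$ be the sets of values of $x_i$ and $x_i+x_j$ on $Q\cup E$. Each has $O(K)$ elements. Put $X=T_1\times\dots\times T_n\supset Q\cup E$. Let $f_{ij}$ be a well extension of $\gamma_{ij}t^2$ from $T_{ij}$, steep enough that $f_{ij}(x_i+x_j)\ge\gamma_{ij}(x_i+x_j)^2$ on $X$.

Choose a positive integer $L\le K^n$. Put $M=\lfloor K^n/L\rfloor$ and $J_r=[rM,(r+1)M)$ for $0\le r<L$. Split the finite set $\langle\omega,X\rangle$ according to these intervals and the two remaining half lines. Split it further so that each point of $\langle\omega,E\rangle$ is a block by itself. This requires at most $L+2+2|E|$ blocks.

Call $r$ *free* if $J_r$ misses $\langle\omega,E\rangle$. There are $L'\ge L-|E|$ free indices, and each corresponds to a single block. The set $Q_r=\{z\in Q\mid\langle\omega,z\rangle\in J_r\}$ has $M$ points. Let $\sigma=(z_r)$ select one point of $Q_r$ for each free $r$.

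On each block, let $g_\sigma$ be the tangent to $-t^2$ at a point of that block. This point is $\langle\omega,z_r\rangle$ for a free index $r$ and is chosen arbitrarily for the other blocks. Then $g_\sigma(t)\ge-t^2$ on $\langle\omega,X\rangle$, with equality on $\langle\omega,E\rangle$ and at each $\langle\omega,z_r\rangle$. Set
$$\Phi_\sigma(x)=\sum_{i<j}f_{ij}(x_i+x_j)+g_\sigma(\langle\omega,x\rangle).$$

Let $f_i$ be a well extension of $\gamma_it^2$ from $T_i$, with a common slope $\Lambda$ exceeding the $\ell^1$-Lipschitz constants of all the finitely many $\Phi_\sigma$. Put $\psi_\sigma=\sum_if_i(x_i)+\Phi_\sigma$. By (6), $\psi_\sigma\ge0$ on $X$, with equality on $E$ and at each $z_r$. For any $x\in\mathbb R^n$, let $s\in X$ attain the minima defining the $f_i(x_i)$. Then
$$\psi_\sigma(x)=\sum_i\gamma_is_i^2+\Lambda|x-s|_1+\Phi_\sigma(x)\ge\psi_\sigma(s)\ge0.$$

*Step 2: The market.* Take the forwards, a call at each knot of the $f_i$ and $f_{ij}$ in the corresponding direction, and a call on $\langle\omega,x\rangle$ at each block endpoint. We regard $x+C(1,\dots,1)$ as the vector of asset prices, with $C$ so large that all strikes are positive and $X$ lies in the orthant. This market is independent of $\sigma$ and has at most $2L+C_nK$ payoffs for some constant $C_n$. Every $\psi_\sigma$ is a nonnegative portfolio in it.

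Every portfolio has the form (7), with $g$ affine on each block and unique up to an affine function. Thus $\kappa$ is a linear functional on portfolios. On $Q$ we have $\psi_\sigma(z)-g_\sigma(\langle\omega,z\rangle)=\langle\omega,z\rangle^2$, so Lemma 2 gives $\kappa(\psi_\sigma)=1$.

*Step 3: Counting.* Write $\psi_\sigma$ as a sum of extreme nonnegative portfolios. Each summand vanishes wherever $\psi_\sigma$ does in the orthant, and some summand $\psi$ has $\kappa(\psi)>0$. Assign its ray to $\sigma$.

By Lemma 2, on each free $Q_r$ the function $\psi$ equals $\kappa(\psi)\langle\omega,z\rangle^2$ plus an affine function. We now use the familiar parity argument (cf. [12]). If two distinct zeros $z,z'\in Q_r$ were congruent modulo 2, their midpoint would lie in $Q_r$. The value of $\psi$ there would be $-\kappa(\psi)\langle\omega,z-z'\rangle^2/4<0$, which is impossible. So $\psi$ has at most $2^n$ zeros in $Q_r$, and one ray is assigned to at most $2^{nL'}$ selections.

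There are therefore at least $(M/2^n)^{L'}$ extreme rays. Take $K=\lfloor m/\log m\rfloor$ and $L=\lfloor(m-C_nK)/2\rfloor$. Then
$$L'=\frac m2-O\Big(\frac m{\log m}\Big),\qquad\log M=(n-1)\log m-O(\log\log m),$$
and the lower bound follows. $\square$

For two assets, the large weights $\omega$ can be avoided.

THEOREM 2. *For all large $m$, there is a two-asset market with at most $m$ payoffs, consisting of the forwards and calls on $x$, $y$, and $x+y$, for which $\operatorname{cl}\mathcal A$ has at least $\exp(\frac12m\log m-O(m\log\log m))$ facets.*

*Proof.* Fix integers $K,L,R\ge2$. Let $\alpha,\beta>0$ be such that $1,\alpha,\beta$ are rationally independent. Put $u_j=\alpha+j\beta$, $v_0=0$, and $v_{j+1}=v_j+u_j$. Take $\alpha,\beta$ small enough that
$$T:=\{\beta,u_0,\dots,u_{K-1},v_0,\dots,v_K\}\subset[0,\tfrac14).$$
Let $\theta$ be the additive function on $\mathbb Z+\mathbb Z\alpha+\mathbb Z\beta$ that returns the coefficient of $\alpha$. Define
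$$X=T\cup\{R,2R,\dots,LR\},\qquad Y=T\cup\{1,\dots,R-1\},\qquad S=T+\{0,R,\dots,LR\}.$$

Call an integer $r\in(0,LR)$ *free* if $R$ does not divide it. For such $r$, the difference set satisfies $(S-Y)\cap[r,r+\frac14)=r+T$, and we take this as one block. The remaining points of $S-Y$ form at most $L+1$ runs of consecutive points and include $X$. Split these runs so that each point of $X$ is a block. In total there are $L(R-1)+O(K+L)$ blocks.

Let $\sigma$ select an index $j=\sigma_r\in\{0,\dots,K-1\}$ for each free $r$. On the block $r+T$ set
$$f_1(r+t)=j+(t-v_j)/u_j.$$
As a function of $t$, this line extends an edge of the concave polygon through the points $(v_i,i)$, so it dominates $\theta$ at every $v_i$. It is increasing, at least $0$ at $0$, and at least $1$ at $\alpha$. Hence it also dominates $\theta$ at $\beta$ and at every $u_i$. On each other block, let $f_1$ be constant and equal to the maximum of $\theta$ there. Thus $f_1\ge\theta$ on $S-Y$, with equality on $X$ and at the points $r+v_{\sigma_r}$.

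Let $f_2$ and $f_3$ be well extensions of $\theta|_Y$ and $-\theta|_S$, with slope $\Lambda$ exceeding the Lipschitz constant of $f_1$ for every $\sigma$. For each $(x,y)$ there are $y'\in Y$ and $s'\in S$ such that
$$\begin{aligned}\psi_\sigma(x,y)&:=f_1(x)+f_2(y)+f_3(x+y)\\&=f_1(x)-\theta(s'-y')+\Lambda(|y-y'|+|x+y-s'|)\\&\ge f_1(s'-y')-\theta(s'-y')\ge0.\end{aligned}$$
Moreover, $\psi_\sigma(x,y)=0$ whenever $y\in Y$, $x+y\in S$, and $f_1(x)=\theta(x)$. Take as strikes the positive block endpoints for $x$ and the positive knots of $f_2$ and $f_3$ for $y$ and $x+y$. This gives one market, with at most $2L(R-1)+O(KL+R)$ payoffs, in which every $\psi_\sigma$ is a portfolio.

Write any portfolio as $\psi=g_1(x)+g_2(y)+g_3(x+y)$ with $g_1(0)=g_2(0)=0$. The linear functional $\kappa(\psi)=\beta g_1(\alpha)-\alpha g_1(\beta)$ is well defined, and $\kappa(\psi_\sigma)=\beta$. So $\psi_\sigma$ has an extreme summand $\psi$ with $\kappa(\psi)\ne0$, and $\psi$ inherits the zeros of $\psi_\sigma$ in $I$.

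The zeros $(t,0)$ and $(0,t)$ give $g_1=g_2=-g_3$ on $T$. The zeros $(u_j,\beta)$ for $j<K-1$ and $(v_j,u_j)$ for $j<K$ then give
$$\frac{g_1(v_{j+1})-g_1(v_j)}{v_{j+1}-v_j}=\frac{g_1(\alpha)+jg_1(\beta)}{\alpha+j\beta}.$$
This is strictly monotone in $j$ because $\kappa(\psi)\ne0$. Thus no three of the points $(v_j,g_1(v_j))$ are collinear.

Write a free $r$ as $\ell R-y$ with $1\le y<R$. The zeros $(\ell R,v_j)$ yield
$$\psi(r+v_j,y)=g_1(r+v_j)+g_2(y)-g_1(\ell R)-g_1(v_j).$$
Since $g_1$ is affine on $r+T$, this vanishes for at most two $j$, one of which is $\sigma_r$. Hence there are at least $(K/2)^{L(R-1)}$ extreme rays. Take $L=\lfloor\log m\rfloor$ and $K=\lfloor m/\log^2m\rfloor$. We can then choose $R$ so that there are at most $m$ payoffs and $L(R-1)=m/2-O(m/\log m)$. $\square$

**5. The value function.** By Proposition 2, a gap occurs exactly when allowing a bubble lowers the value of $\mathcal I_h$. We first show that, with at most two basket calls, any face that contains feasible data and permits a bubble also permits an ordinary tail in the same asset.

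LEMMA 3. *Suppose the market has at most two basket calls. Let $\mathbf d$ be feasible, and let $F$ be the face of $\mathcal G$ with $\mathbf d\in\operatorname{ri}F$. If $\mathbf b_i\in F$, then $Z=Z(F)$ contains an $i$-unbounded cell.*

*Proof.* Let $J=\{j\mid w_{ji}>0\}$. For small $\varepsilon>0$ we have $\mathbf d-\varepsilon\mathbf b_i\in F\subset\mathbb R^{m+1}_+$, so $d_j>0$ for $j\in J$. Feasibility and (3) then show that each $c_j$ with $j\in J$ is positive somewhere on $Z$. In particular, $Z$ contains points with $x_i>k^*$, where $k^*$ is the largest ratio $k_j/w_{ji}$ among the nonbasket payoffs in $J$.

For such a point $x$, let $\Omega(x)=\{j\in J\mid c_j(x)=0\}$. This set contains only basket calls. Choose $a\in Z$ with $a_i>k^*$ and $|\Omega(a)|$ minimal. We must show that $\Omega(a)$ is empty.

Let $\mathbf o$ have entries $w_{ji}$ for $j\in\Omega(a)$ and zeros elsewhere. For small $s$ we have $\mathbf c(a+se_i)-\mathbf c(a)=s(\mathbf b_i-\mathbf o)$. Hence $\mathbf o\in\operatorname{span}F$.

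(a) Suppose $|\Omega(a)|=1$. For large $s$, the point $a+se_i$ lies in an $i$-unbounded cell, and $\mathbf c(a+se_i)-\mathbf c(a)-s\mathbf b_i$ is a multiple of $\mathbf o$. By (2), $a+se_i\in Z$. This contradicts minimality.

(b) Suppose $\Omega(a)=\{j,l\}$, so that $c_j$ and $c_l$ are the only basket calls. Choose $y,z\in Z$ with $c_j(y)>0$ and $c_l(z)>0$. Minimality forces $y_i,z_i\le k^*<a_i$. Put $\delta=a_i-y_i$ and $\delta'=a_i-z_i$. Exchanging the $i$th coordinate of $a$ with that of $y$, and then with that of $z$, produces the vectors
$$\mathbf u=\mathbf c(a-\delta e_i)+\mathbf c(y+\delta e_i),\qquad\mathbf u'=\mathbf c(a-\delta'e_i)+\mathbf c(z+\delta'e_i).$$
After a small perturbation of $a,y,z$ within their cells, all four new points lie in cells.

An exchange preserves the sum of the two values of every nonbasket payoff. Both basket calls vanish at $a$, $a-\delta e_i$, and $a-\delta'e_i$. Consequently, the vectors
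$$\frac{\mathbf u-\mathbf c(a)-\mathbf c(y)}\delta\qquad\text{and}\qquad\frac{\mathbf u'-\mathbf c(a)-\mathbf c(z)}{\delta'}$$
are supported on the coordinates $(j,l)$. There they equal $(w_{ji},\theta w_{li})$ and $(\theta'w_{ji},w_{li})$ for some $\theta,\theta'\in[0,1]$.

Choose $\alpha,\alpha'\ge0$, not both zero, with $\alpha(1-\theta)=\alpha'(1-\theta')$. The corresponding combination of these two vectors is a multiple of $\mathbf o$. Therefore
$$\frac\alpha\delta\mathbf u+\frac{\alpha'}{\delta'}\mathbf u'\in\mathcal G\cap\operatorname{span}F=F.$$
Since $F$ is a face, $y+\delta e_i$ or $z+\delta'e_i$ belongs to $Z$. That point has $i$th coordinate $a_i>k^*$, and at least one basket call is positive there. This again contradicts minimality. $\square$

THEOREM 3. *Suppose the market has at most two basket calls, with any number of assets and single-asset calls. Then $\mathcal V$ is lower semicontinuous on its domain. For every feasible $\mathbf d$, we have $\mathcal V(\mathbf d)=\mathcal W(\mathbf d)$ and $\bar p_{\mathbf d}=p_{\mathbf d}$.*

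*Proof.* Take $F$ and $Z$ as in Lemma 3, and let $\mathcal K$ be the convex cone generated by $\mathbf c(Z)$. By that lemma, every $\mathbf b_i\in F$ lies in $\operatorname{cl}\mathcal K$. Hence $\mathcal K\subset F\subset\operatorname{cl}\mathcal K$, and so $\mathbf d\in\operatorname{ri}\mathcal K$.

Lemma 1 provides $q=e^{\varphi_\lambda}\chi_Z$ with $\mathbb Aq=\mathbf d$. By Lemma 3 and (1), $\langle\lambda,\mathbf b_i\rangle<0$ whenever $\mathbf b_i\in F$. For any pair $(p,t)$ allowed in (5), relations (3) and (4) give
$$\mathcal I_h(p)-\mathcal I_h(q)=\mathrm{KL}(p|q)-\langle\lambda,Bt\rangle\ge0.$$
Thus $(q,0)$ attains the minimum in (5), and all assertions follow from Proposition 2. $\square$

The case $n=1$ recovers the half-line case of Theorem 3 and Corollary 2 in [5]. We now show that a third basket call cannot be allowed.

THEOREM 4. *For $0<\tau<1/6$, the data $\mathbf d(\tau)$ of Table 1 are feasible, but $\mathcal V$ is not lower semicontinuous at $\mathbf d(\tau)$. The duality gap is positive and satisfies*
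$$\mathcal V(\mathbf d(\tau))-\mathcal W(\mathbf d(\tau))\ge\frac43\Big(\log\frac2{1-6\tau}-1\Big).$$
*The density $\bar p_{\mathbf d(\tau)}$ does not depend on $\tau$ and has prices $\mathbf d(0)$. Moreover, $\|p_{\mathbf d(\tau)}-\bar p_{\mathbf d(\tau)}\|_1\to2$ as $\tau\uparrow1/6$.*

*Proof.* Write $s=x+y$, and consider the following three cells of the open quadrant:
$$Z_1=\{y<1,\ 3<s<4\},\qquad Z_2=\{x<1,\ 3<s<4\},\qquad Z_3=\{x<1,\ y>5\}.$$
On them use the area-preserving coordinates $(y,s-3)$, $(x,s-3)$, and $(x,y-5)$, respectively. The first two cells become unit squares and the third becomes $(0,1)\times(0,\infty)$. Let
$$\bar p=\tfrac13\big(\chi_{Z_1}+\chi_{Z_2}+e^{5-y}\chi_{Z_3}\big).$$
Its conditional barycenters in the variables $(x,y)$ are $(3,\frac12)$, $(\frac12,3)$, and $(\frac12,6)$. Averaging $\mathbf c$ over these three points gives $\mathbb A\bar p=\mathbf d(0)$. Thus $\mathbf d(\tau)=\mathbb A\bar p+\tau\mathbf b_1$.

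*The support.* Suppose $\mathbb Ap+Bt=\mathbf d(\tau)$ with $p$ admissible and $t\ge0$. A bounded portfolio $\varphi_\lambda$ has $\langle\lambda,\mathbf b_i\rangle=0$ for both $i$, so it has the same integral against $p$ as against $\bar p$. Let $\rho_k(u)=(u-k)^+-(u-k-1)^+$. The three bounded portfolios
$$(3-s)^+,\qquad\rho_1(x)+\rho_1(y)-1,\qquad\rho_4(s)-\rho_4(y)$$
vanish on $Z_1\cup Z_2\cup Z_3$, so they have integral zero against $p$.

The first forces $s>3$ almost surely. On $\{s>3\}$ the second is nonnegative and vanishes only if $\min(x,y)\le1$. The third is nonnegative and, for $x>0$, vanishes only if $s\le4$ or $y\ge5$. Hence $p$ is carried by $Z_1\cup Z_2\cup Z_3$. The prices of $\rho_1(x)$ and $\rho_4(y)$ show that each cell has mass $1/3$.

Let $p_\nu$ be the conditional density on $Z_\nu$, and let $(\xi_\nu,\eta_\nu)$ be its mean in the coordinates above. Then
$$(10)\qquad\mathcal I_h(p)=-1-\log3+\frac13\sum_{\nu=1}^3\int p_\nu\log p_\nu.$$

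*The dual value.* The price of $(y-5)^+$ gives $\eta_3=1-3t_2\le1$. The first two integrals in (10) are nonnegative. Comparison with an exponential density shows that the third is at least $-1-\log\eta_3\ge-1$. The density $\bar p$ attains all three bounds. By Proposition 2,
$$\bar p_{\mathbf d(\tau)}=\bar p,\qquad\mathcal W(\mathbf d(\tau))=-\tfrac43-\log3.$$

*The primal value.* Now take $t=0$. The six portfolios
$$\rho_0(y),\quad(x-2)^+,\quad\rho_3(s),\quad(y-2)^+-(y-4)^+,\quad\rho_0(x),\quad(y-5)^+$$
give, in this order,
$$\xi_1=\tfrac12,\quad\eta_1-\xi_1=3\tau,\quad\eta_1+\eta_2=1,\quad\xi_2=\eta_2,\quad\xi_2+\xi_3=1,\quad\eta_3=1.$$
Together with the constant and the five portfolios used to determine the support and masses, these span all twelve functions $c_0,\dots,c_{11}$. The conditions we have found are therefore also sufficient for $\mathbb Ap=\mathbf d(\tau)$. With $\varepsilon=\frac12-3\tau\in(0,\frac12)$, the conditions on the means read
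$$(\xi_1,\eta_1)=(\tfrac12,1-\varepsilon),\qquad(\xi_2,\eta_2)=(\varepsilon,\varepsilon),\qquad(\xi_3,\eta_3)=(1-\varepsilon,1).$$
These points lie inside the three rectangles, so the data are feasible.

On each rectangle, the integral in (10) is minimized by the product of one-dimensional log-affine densities with the required means. Let $H(\varepsilon)$ be the minimum of $\int_0^1f\log f$ over probability densities on $(0,1)$ with mean $\varepsilon$. Since $H(\varepsilon)=H(1-\varepsilon)$,
$$\mathcal V(\mathbf d(\tau))-\mathcal W(\mathbf d(\tau))=\tfrac43H(\varepsilon).$$
We have $H(\varepsilon)>0$ because $\varepsilon\ne\frac12$. Comparison with the exponential density of mean $\varepsilon$ gives $H(\varepsilon)\ge-1-\log\varepsilon$. This proves the stated bound, and (5) shows that lower semicontinuity fails.

Finally, each rectangle has a coordinate whose mean is at distance $\varepsilon$ from an endpoint. By Markov's inequality, the three corresponding strips of width $\sqrt\varepsilon$ carry total mass at least $1-\sqrt\varepsilon$ under $p_{\mathbf d(\tau)}$. Under $\bar p$ they carry mass $\sqrt\varepsilon$. Hence $\|p_{\mathbf d(\tau)}-\bar p\|_1\ge2-4\sqrt\varepsilon$. $\square$

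**6. Remark.** The lower bounds of section 4 cannot be avoided by using polynomial inequalities of small total degree. Suppose a Boolean combination of inequalities in nonzero polynomials describes $\operatorname{int}\mathcal A$. At every boundary point one of the polynomials vanishes, so their product is divisible by the linear form of every facet. The sum of their degrees is thus at least the number of facets.

These bounds concern descriptions in the prices alone, for specially chosen strikes. For fixed $n$, the CQ can still be tested by a linear program with $O(m^n)$ auxiliary variables, one for each generator of $\operatorname{cl}\mathcal A$. We have not determined whether the term $m\log\log m$ in Theorem 1 can be replaced by $m$.
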